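\documentclass[conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}

\title{A Short Proof of the Coding Theorem for Variable-Length Codes with Regular Cost and Non-Vanishing Error Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yagi and Nomura determined the least average cost rate of prefix codes with error probability at most $\varepsilon$, for a general source on a countable alphabet and a regular cost function. We give a short, self-contained proof under the same assumptions. The code comes from one rule: go through the words in order of length, and give each available word to any waiting source sequence whose weight exceeds the Kraft weight of the word. The rule needs no ordering of the source sequences and no interval coding. Its correctness follows from the Kraft identity that also gives the converse. The same two bounds yield the optimistic and second-order formulas and the transfer of dominant sets between regular costs.
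\end{abstract}

\section{Introduction}

Han \cite{Han} found the least average length of variable-length codes for a general source when the error probability tends to zero. Koga and Yamamoto \cite{KY} treated a non-vanishing error probability, and Kostina, Polyanskiy and Verd\'u \cite{KPV} obtained the second-order term for memoryless sources under a moment condition. Yagi and Nomura \cite{YN} allowed both errors and unequal costs of code symbols. Their main theorem states that, for a regular cost, the optimum rate is a smoothed entropy rate divided by the cost capacity.

Most of the work in their proof lies in constructing a prefix code with prescribed bounds on the costs of its words. The classical construction, for additive costs, is Krause's \cite{Krause}; a concise account of the binary case is in \cite[Theorem 8]{Gagie}. It sorts the probabilities, forms their cumulative sums, represents words by nested subintervals of $[0,1)$, and refines the intervals until they separate the sums. The proof in \cite{YN} follows Han and Uchida \cite{HU} in using the Shannon--Fano--Elias variant, where midpoints take the place of sorting. Golin and Li \cite{GL} survey and refine related splitting methods.

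In this paper we prove the theorem of \cite{YN} in full without this apparatus. We scan the code tree once and let each word choose a source sequence. The prefix condition then holds by construction, the cost bound is read off from the parent of each codeword, and Kraft's equality shows that no sequence is left out. We also work directly with the entropy that appears in the theorem. This removes the conditional distributions of \cite{YN}, its auxiliary entropy $G_{[\varepsilon]}$, and the comparison between the two entropies.

The coding theorems below are due to \cite{YN}, and our converse is the usual Kraft--Gibbs argument. The contribution is the proof of achievability, which adapts the textbook tree proof of Kraft's theorem \cite[Section 5.2]{CT} to a setting where codeword lengths are not fixed beforehand.

\section{Variable-Length Coding with Cost}

A general source $\bX=\{X^n\}_{n\ge1}$ is an arbitrary sequence of random variables $X^n\in\cX^n$, where $\cX$ is finite or countably infinite. The code alphabet is $\cY=\{1,\dots,K\}$ with $K\ge2$, and logarithms have base $K$. We write $\cY^*$ for the set of finite words, including the empty word $\lambda$, and $\ell(y)$ for the length of $y$. Every word counts as a prefix of itself.

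A cost function is given by $c(\lambda)=0$ and $c(ya)=c(y)+c(a|y)$ for $y\in\cY^*$, $a\in\cY$, where
\begin{equation}
0<c_{\min}\le c(a|y)\le c_{\max}<\infty .
\end{equation}
As in \cite{YN}, we assume throughout that $c$ is \emph{regular}, a notion due to Han and Kato \cite{HK}: a single number $\alpha_c>0$, the \emph{cost capacity}, satisfies
\begin{equation}
\sum_{a\in\cY}K^{-\alpha_c c(a|y)}=1\qquad(\forall y\in\cY^*).
\end{equation}

Put $q(y)=K^{-\alpha_c c(y)}$. Then $q(\lambda)=1$ and $q(y)=\sum_a q(ya)$. Hence, for $m\ge\ell(w)$, the weight $q(w)$ is the total weight of the extensions of $w$ of length $m$. Different words of a prefix-free set $W$ have no common extension, so
\[
\sum_{\substack{w\in W\\ \ell(w)\le m}}q(w)
=\sum_{\substack{y\in\cY^m\text{ with}\\ \text{a prefix in }W}}q(y)
\le\sum_{y\in\cY^m}q(y)=1 .
\]
This gives Kraft's inequality
\begin{equation}\label{eq:kraft}
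\sum_{w\in W}q(w)\le1,
\end{equation}
\emph{with equality if, for some $m$, every word of length $m$ has a prefix in $W$.}

A \emph{prefix code} consists of an encoder $\varphi_n:\cX^n\to\cY^*\setminus\{\lambda\}$ with prefix-free range and a decoder $\psi_n:\cY^*\to\cX^n$. The encoder may be many-to-one. The \emph{dominant set} of the code is
\[
D=\{x\in\cX^n:\psi_n(\varphi_n(x))=x\},
\]
its error probability is $\Pr\{X^n\notin D\}$, and its average cost is
\[
\bar c(\varphi_n)=\E\{c(\varphi_n(X^n))\}.
\]

When $n$ is fixed, $p$ denotes the distribution of $X^n$. For $A\subseteq\cX^n$ and $\varepsilon\in[0,1)$, let
\begin{align}
h(A)&=\sum_{x\in A:\,p(x)>0}p(x)\log\frac1{p(x)},\\
H_{[\varepsilon]}(X^n)&=\inf\{h(A):p(A)\ge1-\varepsilon\}.
\end{align}
Infinite values are allowed, and $\inf\emptyset=+\infty$.

\section{Finite-Length Analysis}

We show that the price of decoding a set $A$ correctly is $h(A)/\alpha_c$, up to a constant that depends only on the cost function.

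\subsection{Converse Bound}

\begin{theorem}[Converse]\label{th:converse}
Every prefix code with dominant set $D$ satisfies
\begin{equation}
h(D)\le\alpha_c\,\bar c(\varphi_n)+1 .
\end{equation}
\end{theorem}

\begin{IEEEproof}
For $p(x)>0$, the inequality $\log t\le t$ at $t=q(\varphi_n(x))/p(x)$ reads
\[
p(x)\log\frac1{p(x)}\le\alpha_c\,p(x)\,c(\varphi_n(x))+q(\varphi_n(x)).
\]
Sum over these $x$ in $D$. Since $\varphi_n$ is injective on $D$, the last terms add up to at most $1$ by \eqref{eq:kraft}.
\end{IEEEproof}

\subsection{Achievability Bound}

\begin{lemma}\label{lem:scan}
Let $S$ be a finite or countably infinite set with weights $r(s)>0$ of sum at most $1$. There are distinct nonempty words $w_s$, $s\in S$, that form a prefix-free set and satisfy
\begin{equation}\label{eq:scan}
\alpha_c\,c(w_s)\le\log\frac1{r(s)}+\alpha_c c_{\max}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
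An element of $S$ is \emph{waiting} until it receives a word. Visit the words $y\in\cY^*$ one at a time, shorter words first, and apply the following rule.
\begin{quote}
If no prefix of $y$ has been assigned and some waiting $s$ has $r(s)>q(y)$, assign $y$ to any one such $s$, and write $w_s=y$.
\end{quote}
The set $W$ of assigned words is prefix-free by construction, and $\lambda\notin W$ because $q(\lambda)=1$.

Suppose that some $s$ waits forever. Since $c_{\min}>0$, there is an $m$ such that $q(y)<r(s)$ for all $y\in\cY^m$. By the rule, each of these words has a prefix in $W$, possibly itself. Thus \eqref{eq:kraft} is an equality. But each assigned word weighs less than its owner, which gives the contradiction
\[
1=\sum_{w\in W}q(w)\le\sum_{t\in S\setminus\{s\}}r(t)<1 .
\]

So every $s$ receives a word $w_s$. Let $u$ be $w_s$ without its last letter. No prefix of $u$, including $u$ itself, is in $W$, although $s$ was waiting when $u$ was visited. The rule therefore forces $q(u)\ge r(s)$. As $c(w_s)\le c(u)+c_{\max}$, this proves \eqref{eq:scan}.
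\end{IEEEproof}

\begin{theorem}[Achievability]\label{th:direct}
Let $A\subseteq\cX^n$ be nonempty, with $p(x)>0$ for all $x\in A$. There is a prefix code with dominant set $A$ such that
\begin{equation}\label{eq:direct}
\alpha_c\,\bar c(\varphi_n)\le h(A)+\log2+\alpha_c c_{\max}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Apply Lemma~\ref{lem:scan} to $A$ and one extra symbol $\star$, with $r(x)=p(x)/2$ and $r(\star)=1/2$. Encode each $x\in A$ by $w_x$ and all other sequences by $w_\star$. Decode $w_x$ as $x$ for $x\in A$, and all other words as a fixed element of $A$. The dominant set is $A$, and averaging \eqref{eq:scan} over the source gives \eqref{eq:direct}.
\end{IEEEproof}

\begin{remark}
For finite $S$ and additive costs, the bound \eqref{eq:scan} is Krause's \cite{Krause}. For regular costs, the construction of \cite{HU,YN} gives it with an extra term $\log2$. When every letter costs $1$, our rule reduces to the tree construction in \cite{CT} with lengths $\lfloor\log(1/r(s))\rfloor+1$. Sending all discarded sequences to one word is a standard device, also used in \cite{KPV,YN}.
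\end{remark}

\begin{remark}
The finite-length bounds of \cite{YN} are stated with
\[
G_{[\varepsilon]}(X^n)=\inf_{A:\,p(A)\ge1-\varepsilon}\ \sum_{x\in A:\,p(x)>0}p(x)\log\frac{p(A)}{p(x)} .
\]
We do not need them, but they can be recovered. Taking $r(x)=p(x)/(2p(A))$ in the last proof gives, for any $\gamma>0$, a code with error probability at most $\varepsilon$ and
\[
\bar c(\varphi_n)\le\frac{G_{[\varepsilon]}(X^n)+\log2+\gamma}{\alpha_c}+c_{\max}.
\]
This is \cite[Theorem 2]{YN} with $c_{\max}$ in place of $(2+\varepsilon)c_{\max}$. For a code with $p(D)=1-\varepsilon$, use $\log t\le(t-1)\log e$ at $t=p(D)q(\varphi_n(x))/p(x)$ in the proof of Theorem~\ref{th:converse}, and charge $c_{\min}$ outside $D$. The result is $\bar c(\varphi_n)\ge G_{[\varepsilon]}(X^n)/\alpha_c+\varepsilon c_{\min}$, which is \cite[Theorem 1]{YN}.
\end{remark}

\section{Asymptotic Analysis}

\subsection{Definitions}

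\begin{definition}[Type-I Cost Rates \cite{YN}]
A sequence of prefix codes is \emph{$\varepsilon$-admissible} if its error probability is at most $\varepsilon$ for all sufficiently large $n$. Let $\mathcal R_c^{(\mathrm I)}(\varepsilon|\bX)$ be the infimum of the numbers $R\ge0$ such that
\[
\limsup_{n\to\infty}\frac{\bar c(\varphi_n)}{n}\le R
\]
for some $\varepsilon$-admissible sequence. The \emph{optimistic} rate $\mathcal R_c^{(\mathrm I)*}(\varepsilon|\bX)$ is defined with $\liminf$ in place of $\limsup$.
\end{definition}

\subsection{First-Order Coding Theorem}

We can now prove the main theorem, \cite[Theorem 3]{YN}.

\begin{theorem}[Yagi and Nomura]\label{th:main}
For every general source $\bX$, regular cost $c$ and $\varepsilon\in[0,1)$,
\begin{align}
\mathcal R_c^{(\mathrm I)}(\varepsilon|\bX)&=\limsup_{n\to\infty}\frac{H_{[\varepsilon]}(X^n)}{\alpha_c n},\\
\mathcal R_c^{(\mathrm I)*}(\varepsilon|\bX)&=\liminf_{n\to\infty}\frac{H_{[\varepsilon]}(X^n)}{\alpha_c n}.
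\end{align}
\end{theorem}

\begin{IEEEproof}
\emph{Converse part.} A code with error probability at most $\varepsilon$ has $p(D)\ge1-\varepsilon$. By Theorem~\ref{th:converse},
\begin{equation}\label{eq:lower}
\alpha_c\,\bar c(\varphi_n)\ge H_{[\varepsilon]}(X^n)-1 .
\end{equation}

\emph{Direct part.} For each $n$, choose $A$ with $p(A)\ge1-\varepsilon$ and $h(A)\le H_{[\varepsilon]}(X^n)+1$, and delete its elements of probability zero. Theorem~\ref{th:direct} gives a code with error probability at most $\varepsilon$ and
\begin{equation}\label{eq:upper}
\alpha_c\,\bar c(\varphi_n)\le H_{[\varepsilon]}(X^n)+2+\alpha_c c_{\max}.
\end{equation}

Divide \eqref{eq:lower} and \eqref{eq:upper} by $\alpha_c n$ and take the upper or the lower limit.
\end{IEEEproof}

\subsection{Relation Between Different Costs}

Theorems~\ref{th:converse} and~\ref{th:direct} hold set by set, and $h$ does not involve the cost. They therefore also give \cite[Theorem 4 and Remark 4]{YN}.

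\begin{theorem}[Change of Cost]\label{th:change}
Let $c$ and $c'$ be regular costs on $\cY^*$, and let $\varepsilon\in[0,1)$. For every general source,
\[
\alpha_c\mathcal R_c^{(\mathrm I)}(\varepsilon|\bX)=\alpha_{c'}\mathcal R_{c'}^{(\mathrm I)}(\varepsilon|\bX).
\]
If an $\varepsilon$-admissible sequence of codes attains the optimum rate for $c$, then there is one attaining the optimum rate for $c'$ whose dominant sets are the same for all large $n$, up to sequences of probability zero. Both statements also hold for optimistic rates.
\end{theorem}

\begin{IEEEproof}
The identities follow from Theorem~\ref{th:main}. For large $n$, the given code $(\varphi_n,\psi_n)$ has $p(D)>0$. Apply Theorem~\ref{th:direct} with cost $c'$ to $\{x\in D:p(x)>0\}$, and bound $h(D)$ by Theorem~\ref{th:converse}. The new code has the same error probability and satisfies
\[
\alpha_{c'}\,\bar c'(\varphi_n')\le\alpha_c\,\bar c(\varphi_n)+2+\alpha_{c'}c'_{\max}.
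\]
Divide by $n$ and take the upper or the lower limit.
\end{IEEEproof}

\begin{remark}
The dominant sets can be made exactly equal. In the proof of Theorem~\ref{th:direct}, take $r(\star)=1/4$ and give the probability-zero elements of $D$ positive weights of sum at most $1/4$. This only changes $\log2$ to $\log4$ in \eqref{eq:direct}.
\end{remark}

\section{Optimum Second-Order Cost Rate}

\subsection{Definitions}

\begin{definition}[Second-Order Type-I Cost Rates \cite{YN}]
For $R\ge0$, let $\mathcal L_c^{(\mathrm I)}(\varepsilon,R|\bX)$ be the infimum of the real numbers $L$ such that
\[
\limsup_{n\to\infty}\frac{\bar c(\varphi_n)-nR}{\sqrt n}\le L
\]
for some $\varepsilon$-admissible sequence. Replacing $\limsup$ by $\liminf$ defines $\mathcal L_c^{(\mathrm I)*}(\varepsilon,R|\bX)$.
\end{definition}

\subsection{Second-Order Coding Theorem}

The gap between \eqref{eq:lower} and \eqref{eq:upper} does not depend on $n$, so \cite[Theorem 5]{YN} needs no further estimate.

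\begin{theorem}[Yagi and Nomura]
For every general source $\bX$, regular cost $c$, $\varepsilon\in[0,1)$ and $R\ge0$,
\begin{align*}
\mathcal L_c^{(\mathrm I)}(\varepsilon,R|\bX)&=\limsup_{n\to\infty}\frac{H_{[\varepsilon]}(X^n)-\alpha_c nR}{\alpha_c\sqrt n},\\
\mathcal L_c^{(\mathrm I)*}(\varepsilon,R|\bX)&=\liminf_{n\to\infty}\frac{H_{[\varepsilon]}(X^n)-\alpha_c nR}{\alpha_c\sqrt n}.
\end{align*}
\end{theorem}

\begin{IEEEproof}
Subtract $\alpha_c nR$ from both sides of \eqref{eq:lower} and \eqref{eq:upper}, divide by $\alpha_c\sqrt n$, and take the upper or the lower limit.
\end{IEEEproof}

\end{document}
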